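# Functional-Decode-Forward with Polynomial Functions for the General Discrete Memoryless Two-Way Relay Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a single-letter achievable rate region for the discrete memoryless two-way relay channel with no direct link and non-adaptive users. The relay decodes a polynomial function of the users' codewords, which need not be a group operation. The region contains those of functional-decode-forward with linear or nested linear codes, complete-decode-forward, and noisy network coding. It is the capacity region for a class of noisy nonlinear uplinks over large fields, with any downlink. For an erasure uplink with a cubic term and a downlink of equal capacity, its sum rate exceeds that of every strategy that forwards a group product of the users' encoded messages. This remains true when such a strategy is combined with compress-forward on blocks of any fixed length. A converse shows that, on this channel, our degree condition is tight up to $6/(\sqrt q-1)$ when the field size $q$ is an odd square.

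## I. Introduction

This paper enlarges the set of rates known to be achievable on the general discrete memoryless two-way relay channel (TWRC) without a direct link. Ong, Kellett, and Johnson [1] showed that *functional-decode-forward with linear codes* (FDF-L) achieves

$$R_1,R_2\le\min\{I(X_1+X_2;Y_3),\,I(X_3;Y_1),\,I(X_3;Y_2)\},\tag{1}$$

where the users' inputs $X_1,X_2$ are independent and uniform on a finite field, and node 3 is the relay. They remarked that the sum is not the only possible function. We construct codes that let the relay decode nonlinear functions, and we prove that these can give higher rates than any group operation.

An example shows the idea. Let user $i$ send a pair $X_i=(A_i,B_i)$ of field elements, and let the relay observe a noisy version of

$$V=f(X_1,X_2)=(A_1+A_2,\;B_1+B_2+A_1^2A_2).\tag{2}$$

Either user can recover the other's input from $V$ and its own input. Suppose that, over a block, $A_i$ runs through the values of a polynomial of degree at most $d$, and $B_i$ through those of a polynomial of degree at most $3d$. The two components of $V$ then obey the same degree bounds. The codebook is thus closed under $f$, although $f$ is not associative, and the relay can correct $V$ without learning either input.

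There are two obstacles to turning this into a coding theorem:

- Polynomial codes have bounded length over a fixed field, and they are not designed for general noise.
- Random linear codes handle general noise, but products of their codewords typically span the whole space.

Earlier improvements of (1) retain a group operation. Padakandla and Pradhan [2] and Lim *et al.* [3] used nested linear codes to allow nonuniform inputs. The closest result to ours is [3, Theorem 1], which gives the uplink rates

$$R_i<H(U_i)-H(U_1+U_2|Y_3)\tag{3}$$

for independent field-valued $U_1,U_2$ and inputs $X_i=x_i(U_i)$. Sen, Lim, and Kim [4] showed, under a matching condition, that optimal decoding of this ensemble gives nothing beyond (3) and the multiple-access region. Codes over other groups appear in [5], [6].

The relay can instead decode both messages, which [1] calls *complete-decode-forward* (CDF). It can also quantize its observation, as in *compress-forward* (CF) [7] and noisy network coding [8]. Quantization has been combined with partial decoding [9] and with analog forwarding [10], and it is optimal for deterministic uplinks [11].

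Our strategy, *functional-decode-forward with polynomial functions* (FDF-P), places a random linear code between two algebraic-geometry codes. The smaller one contains the nonlinear terms produced by earlier layers. The larger one limits the nonlinear terms passed to later layers. The multiplication property that we use is familiar from secure computation [12], [13]. Bays and Breuillard [14, Sec. 4] used an operation similar to (2) to obtain non-expanding sets of complex points without group structure.

We first derive the FDF-P region (Theorem 1) and the resulting capacity regions (Theorem 2). For an erasure version of (2), we then bound the rates of group-based strategies (Theorem 3) and show that the factor 3 in the degree bounds cannot be reduced by any code (Theorem 4).

## II. Channel Model

We use the model of [1]. The TWRC has finite alphabets, a memoryless uplink $p^*(y_3|x_1,x_2)$, and a separate memoryless downlink $p^*(y_1,y_2|x_3)$. Bold letters denote blocks of $n$ symbols. We write $X[t]$ for the symbol at time $t$, and $\boldsymbol X[\mathcal S]$ for the symbols at the times in $\mathcal S$. Logarithms are to base 2.

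The messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$. The users are non-adaptive: $\boldsymbol X_i$ is a function of $W_i$. The relay's symbol $X_3[t]$ is a function of its past observations. User $i$ estimates the other message from $(\boldsymbol Y_i,W_i)$. A rate pair is *achievable* if it is the limit of the rates of codes whose lengths tend to infinity and whose average error probabilities vanish.

We will forward the relay's information using the following known result.

**Lemma 1** (noisy network coding [8, Theorem 2]). *Fix $n$ and $p(x_3)$. Let $T,\tilde X_1,\tilde X_2,Z$ take finitely many values, with $\tilde X_1,\tilde X_2$ independent given $T$. Let $\boldsymbol X_i$ be a function of $\tilde X_i$, let $\boldsymbol Y_3$ be the uplink output, and draw $Z$ from $p(z|\boldsymbol y_3,t)$. A nonnegative rate pair is achievable if*

$$nR_1\le\min\{I(\tilde X_1;Z|\tilde X_2,T),\;nI(X_3;Y_2)-I(\boldsymbol Y_3;Z|\tilde X_1,\tilde X_2,T)\},$$

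*and the same holds with the indices 1 and 2 exchanged.*

This is the cited theorem for the $n$-fold channel with inputs $\tilde X_i$, where only the relay compresses. The users' inputs then depend only on their messages.

## III. Fields and Algebraic-Geometry Codes

Let $\mathcal F$ be the field with $q$ elements, and let $\gamma$ be the reciprocal of its Ihara constant. Thus there is a sequence of smooth projective curves over $\mathcal F$, of genus $g$ and with rational points $Q_0,\dots,Q_n$, such that $n\to\infty$ and $g/n\to\gamma$. The constant $\gamma$ is finite for every $q$, and $\gamma=1/(\sqrt q-1)$ when $q$ is a square [18, Ch. 7].

For $w\ge0$, consider the functions on the curve that have no pole other than one of order at most $\lfloor wn\rfloor$ at $Q_0$. Their values at $Q_1,\dots,Q_n$ form a linear code $\mathcal C(w)\subseteq\mathcal F^n$. The following properties are standard.

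**Lemma 2.**

*(a) The codes $\mathcal C(w)$ increase with $w$ and contain the constant words. The symbolwise product of words from $\mathcal C(w)$ and $\mathcal C(w')$ lies in $\mathcal C(w+w')$.*

*(b) A nonzero word of $\mathcal C(w)$ has at most $wn$ zeros.*

*(c) If $\boldsymbol U$ is uniform on $\mathcal C(w)$ and $|\mathcal S|\le wn-2g$, then $\boldsymbol U[\mathcal S]$ is uniform on $\mathcal F^{\mathcal S}$.*

*Proof.* Pole orders add under multiplication, and a nonzero function has as many zeros as poles. This gives (a) and (b). In (c), both $\lfloor wn\rfloor Q_0$ and $\lfloor wn\rfloor Q_0-\sum_{t\in\mathcal S}Q_t$ have degree at least $2g$. By the Riemann–Roch theorem, their function spaces differ in dimension by $|\mathcal S|$. Hence evaluation on $\mathcal S$ is onto. ∎

The next lemma will bound the number of codewords that are plausible given the relay's observation.

**Lemma 3.** *Let $\mu_1,\dots,\mu_n$ be distributions on $\mathcal F$, and put $s_t=\max_v|q\mu_t(v)-1|$. For every $z\ge1$,*

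$$\sum_{\boldsymbol v\in\mathcal C(w)}\prod_t\mu_t(v[t])\le\frac{|\mathcal C(w)|}{q^n}\Big[1+z^{-(wn-2g)}\prod_t(1+zs_t)\Big].$$

*Proof.* Write $q\mu_t=1+e_t$, where $e_t$ has mean zero on $\mathcal F$. Expand $\prod_t(1+e_t(v[t]))$ over subsets $\mathcal S$, and average over the code. The empty set contributes 1. By Lemma 2(c), the sets with $1\le|\mathcal S|\le wn-2g$ contribute zero. Each larger set contributes at most $z^{-(wn-2g)}\prod_{t\in\mathcal S}zs_t$. Summing these bounds proves the lemma. ∎

## IV. A New Achievable Rate Region

### A. Functional-Decode-Forward with Polynomial Functions (FDF-P)

#### 1) The Auxiliary Random Variables

Choose a field $\mathcal F$, a number $m$ of *layers*, a set $\mathcal J\subseteq\{1,\dots,m\}$, and weights $w_j>2\gamma$ for $j\in\mathcal J$. User $i$ has an auxiliary variable $U_i=(U_{i1},\dots,U_{im})\in\mathcal F^m$. The relay decodes $V=f(U_1,U_2)$, whose components are

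$$V_j=U_{1j}+U_{2j}+P_j\big(U_{1l},U_{2l}:l\in\mathcal J,\ l<j\big),\tag{4}$$

for polynomials $P_j$ over $\mathcal F$. Solving (4) layer by layer shows that $V$ and either $U_i$ determine the other. Let $d_j$ be the weighted degree of $P_j$ when $U_{1l}$ and $U_{2l}$ have weight $w_l$.

Choose also a distribution

$$p(u_1,x_1)\,p(u_2,x_2)\,p^*(y_3|x_1,x_2)\,p(\hat y_3|y_3,v)$$

on finite alphabets, under which $(U_{ij})_{j\in\mathcal J}$ is uniform on $\mathcal F^{\mathcal J}$ for each $i$. The other layers are unrestricted.

When it decodes layer $j$, the relay knows $O_j=(Y_3,V_1,\dots,V_{j-1})$. Let $\pi_j(v|o)=\Pr\{V_j=v|O_j=o\}$, and define

$$\theta_j=\mathbb E\big[(2\max_v\pi_j(v|O_j)-1)^+\big],\qquad s_j(o)=\max_v|q\pi_j(v|o)-1|.$$

For $j\in\mathcal J$ put

$$\Delta_j=\inf_{z\ge1}\Big(\mathbb E\log\big(1+zs_j(O_j)\big)-(w_j-2\gamma)\log z\Big)^+,\tag{5}$$

and for $j\notin\mathcal J$ put $\Delta_j=0$.

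We call these choices a *design* if every $j$ with $P_j\ne0$ satisfies the *degree condition*

$$d_j<\theta_j,\qquad\text{and also}\quad d_j\le w_j\ \text{ if }j\in\mathcal J.\tag{6}$$

Each design defines

$$\sigma_j=H(V_j|O_j)+\Delta_j,\qquad F_i=H(U_i)-\sum_{j=1}^m\min\{\sigma_j,H(U_{ij})\},$$

and the triple

$$\begin{aligned}
I_1&=F_1+I(X_1;\hat Y_3|X_2,U_1,U_2),\\
I_2&=F_2+I(X_2;\hat Y_3|X_1,U_1,U_2),\\
K&=I(Y_3;\hat Y_3|X_1,X_2,U_1,U_2).
\end{aligned}$$

**Theorem 1.** *Consider any TWRC. A nonnegative rate pair is achievable if*

$$R_1\le\min\{I_1,\ I(X_3;Y_2)-K\},\qquad R_2\le\min\{I_2,\ I(X_3;Y_1)-K\},$$

*for some $p(x_3)$ and some convex combination $(I_1,I_2,K)$ of triples of designs.*

**Remark 1.** Designs with $\mathcal J=\emptyset$ and all $P_j=0$ recover the following regions. In the first three, $\hat Y_3$ is constant.

- One layer with $X_i=U_i$ uniform gives $F_i=I(X_1+X_2;Y_3)$, and hence (1).
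- One layer with arbitrary distributions gives (3).
- Embed the input alphabets in $\mathcal F$, and take $U_1=(X_1,0)$ and $U_2=(0,X_2)$. Then $F_1=I(X_1;Y_3)$ and $F_2=I(X_2;Y_3|X_1)$. Convex combinations with the other corner point give CDF.
- Constant $U_1,U_2$ give the noisy network coding region, which contains the CF region.

Such designs combine known ingredients. The new ingredient is the polynomials $P_j$.

#### 2) Proof of Theorem 1

Fix a design and $\epsilon>0$, and let $n$ run through the lengths in Section III. Define

$$\mathcal C_j=\begin{cases}\mathcal C(w_j),&j\in\mathcal J,\\ \mathcal F^n,&j\notin\mathcal J,\end{cases}\qquad \mathcal N_j=\begin{cases}\mathcal C(d_j),&P_j\ne0,\\ \{\boldsymbol 0\},&P_j=0.\end{cases}$$

By (6), $\mathcal N_j\subseteq\mathcal C_j$.

**Uplink.** The users generate their blocks independently. For each $j\in\mathcal J$, user $i$ draws $\boldsymbol U_{ij}$ uniformly and independently from $\mathcal C_j$. It then generates its other layers and $\boldsymbol X_i$ symbol by symbol, using their conditional distribution given the layers in $\mathcal J$. By Lemma 2(a),

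$$\boldsymbol V_j\in\boldsymbol U_{1j}+\boldsymbol U_{2j}+\mathcal N_j\subseteq\mathcal C_j.\tag{7}$$

By Lemma 2(c), for large $n$ the tuples $(U_1,U_2,X_1,X_2,Y_3)[t]$ are pairwise independent, and each has the distribution of the design. Chebyshev's inequality therefore gives the weak law of large numbers for every function of these tuples.

We use linear hashes as in Körner and Marton [15], and we treat their values as shared randomness, as in [16]. The relay decodes the layers in order. By the union bound, it suffices to analyze layer $j$ with the true $\boldsymbol O_j$ given.

*Step 1: Forming a list.* The relay forms

$$\mathcal L_j=\Big\{\boldsymbol v\in\mathcal C_j:\ \prod_t\pi_j(v[t]\,|\,O_j[t])\ge2^{-n(H(V_j|O_j)+\epsilon)}\Big\}.$$

By the weak law, $\boldsymbol V_j\in\mathcal L_j$ with probability tending to one. Also with probability tending to one,

$$|\mathcal L_j|\le L_j\triangleq|\mathcal C_j|\,q^{-n}\,2^{n(\sigma_j+3\epsilon)}.\tag{8}$$

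For $j\notin\mathcal J$, this holds because the products sum to one over $\mathcal F^n$. For $j\in\mathcal J$, fix $z$ attaining (5) to within $\epsilon$, and apply Lemma 3 with $\mu_t=\pi_j(\cdot|O_j[t])$. By the weak law and $g/n\to\gamma$, the bracket in that lemma is at most $2^{n(\Delta_j+2\epsilon)}$ with probability tending to one. This gives (8). In particular, $L_j\ge1$ for large $n$.

*Step 2: Finding the coset.* Put $r_j=\lceil\log_q(nL_j)\rceil$. Choose $\psi_j$ uniformly among the linear maps $\mathcal C_j\to\mathcal F^{r_j}$ that vanish on $\mathcal N_j$. Let

$$T_{ij}=\psi_j(\boldsymbol U_{ij}),\qquad T_i=(T_{i1},\dots,T_{im}),\qquad T=(T_1,T_2).$$

The variable $T$ will be the one in Lemma 1, so the relay may use it. By (7), $\psi_j(\boldsymbol V_j)=T_{1j}+T_{2j}$.

A word outside $\boldsymbol V_j+\mathcal N_j$ has this hash value with probability $q^{-r_j}$. When (8) holds, the probability that some such word in $\mathcal L_j$ has it is at most $1/n$. The relay therefore identifies the coset $\boldsymbol V_j+\mathcal N_j$ with probability tending to one.

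*Step 3: Finding the word.* If $P_j=0$, the coset is a single word. Otherwise, at each time $t$, the relay guesses the value $v$ with $\pi_j(v|O_j[t])>1/2$ if there is one, and makes no guess if there is none.

Let $n_+$ and $n_-$ count the right and wrong guesses. The weak law gives $(n_+-n_-)/n\to\theta_j>d_j$ in probability. The word $\boldsymbol V_j$ matches $n_+$ guesses. By Lemma 2(b), any other word in its coset matches at most $n_-+d_jn$. Choosing the word with the most matches thus succeeds with probability tending to one.

We now fix maps $\psi_j$ for which the resulting estimate $\hat{\boldsymbol V}(\boldsymbol Y_3,T)$ has vanishing error probability.

*Step 4: The entropy left after hashing.* Let $b_j=n\log q-\log|\mathcal C_j|$. By construction,

$$H(\boldsymbol U_i)=nH(U_i)-\sum_jb_j,\qquad H(\boldsymbol U_{ij})\le nH(U_{ij})-b_j.$$

For large $n$ we also have $r_j\log q\le n(\sigma_j+4\epsilon)-b_j$. Hence

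$$H(T_{ij})\le n\min\{\sigma_j,H(U_{ij})\}+4n\epsilon-b_j.$$

The terms $b_j$ cancel, leaving

$$H(\boldsymbol U_i|T_i)\ge H(\boldsymbol U_i)-\sum_jH(T_{ij})\ge n(F_i-4m\epsilon).\tag{9}$$

**Downlink.** Put $\tilde X_i=(\boldsymbol U_i,\boldsymbol X_i)$. These are independent given $T$, since they are independent and $T_i$ is a function of $\tilde X_i$. Let $Z=(\hat{\boldsymbol V},\hat{\boldsymbol Y}_3)$, where $\hat{\boldsymbol Y}_3$ is generated symbol by symbol from $(\boldsymbol Y_3,\hat{\boldsymbol V})$ through $p(\hat y_3|y_3,v)$.

Define $Z^*$ in the same way with $\boldsymbol V$ in place of $\hat{\boldsymbol V}$, coupled so that $Z=Z^*$ whenever $\hat{\boldsymbol V}=\boldsymbol V$. Both take $2^{O(n)}$ values. By Fano's inequality, replacing $Z$ with $Z^*$ changes the mutual informations in Lemma 1 by $o(n)$.

Given $\boldsymbol U_2$, the blocks $\boldsymbol V$ and $\boldsymbol U_1$ determine each other. Given $(\boldsymbol U_1,\boldsymbol U_2)$, the inputs, the outputs, and the quantized symbols in $Z^*$ are independent over time. Therefore

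$$\begin{aligned}
I(\tilde X_1;Z^*|\tilde X_2,T)&=H(\boldsymbol U_1|T_1)+nI(X_1;\hat Y_3|X_2,U_1,U_2)\ge n(I_1-4m\epsilon),\\
I(\boldsymbol Y_3;Z^*|\tilde X_1,\tilde X_2,T)&=nK,
\end{aligned}$$

where we used (9). The same argument applies to user 2.

These quantities add when independent blocks are concatenated, so we can approach any convex combination of designs. Applying Lemma 1, and letting $n\to\infty$ and then $\epsilon\to0$, proves the theorem. ∎

### B. Capacity Regions

**Theorem 2.** *Let $\mathcal X_1=\mathcal X_2=\mathcal F^m$, and let $p^*(y_3|x_1,x_2)=W(y_3|f(x_1,x_2))$ with $f$ of the form (4). Suppose that the uniform input attains the capacity $C$ of $W$. Suppose also that, for uniform $U_i=X_i$, some weights satisfy (6) and make every $\Delta_j$ zero. Then, for any downlink, the capacity region consists of the nonnegative pairs satisfying*

$$R_1\le\min\{C,I(X_3;Y_2)\},\qquad R_2\le\min\{C,I(X_3;Y_1)\}$$

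*for some $p(x_3)$. The hypotheses hold in each of the following cases.*

*(a) The relay sees $V_j$ with probability $p_j$ and an erasure otherwise, and the erasure pattern is independent of the inputs. Every nonzero $P_j$ has weighted degree less than $p_j$ when layer $l$ has weight $p_l+2\gamma$. Here $C=\sum_jp_j\log q$.*

*(b) We have $m=2$, $P_1=0$, $\deg P_2=D$, and $Y_3=V+(N_1,N_2)$, where $N_1$, $N_2$, and the inputs are independent. For some $\beta>0$,*

$$\max_a|q\Pr\{N_1=a\}-1|\le2^{-1/\beta},\qquad 2\Pr\{N_2=0\}-1>D(\beta+2\gamma).$$

*Here $C=2\log q-H(N_1)-H(N_2)$.*

*Proof.* With $\hat Y_3$ constant, Theorem 1 gives $K=0$ and $I_i=m\log q-H(V|Y_3)=C$.

For the converse, $(W_1,W_2)-\boldsymbol V-\boldsymbol Y_3-\boldsymbol X_3-(\boldsymbol Y_1,\boldsymbol Y_2)$ is a Markov chain. Fano's inequality gives

$$nR_1\le\min\Big\{nC,\ \sum_tI(X_3[t];Y_2[t])\Big\}+o(n),$$

and similarly for $R_2$. By concavity, both bounds remain valid with the time-averaged distribution of $X_3$. We then pass to a convergent subsequence of these distributions.

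In case (a), take $\mathcal J=\{1,\dots,m\}$ and each $w_j$ slightly larger than $p_j+2\gamma$. The posterior $\pi_j$ is a point mass with probability $p_j$ and is uniform otherwise. So $\theta_j=p_j$, and (6) holds. The expression inside (5) is $p_j\log(1+z(q-1))-(w_j-2\gamma)\log z$, which is negative for large $z$.

In case (b), take $\mathcal J=\{1\}$ and $w_1=\beta+2\gamma$. The posteriors are rearrangements of the noise distributions. The choice $z=2^{1/\beta}$ gives $\Delta_1=0$, and the second assumption gives (6). ∎

**Remark 2.** Case (a) includes non-abelian groups. For the Heisenberg group, $m=3$ and the only nonzero polynomial is $P_3=U_{11}U_{22}$. The condition is then $p_3>p_1+p_2+4\gamma$.

## V. Comparison of Coding Strategies

We now show that the polynomial terms give rates beyond those of the existing strategies and their combinations.

### A. Existing Coding Strategies

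The following definition lets us treat these strategies together.

**Definition 1.** A rate pair is *group-achievable with $k$-letter quantization* if, for infinitely many multiples $n$ of $k$, there are finitely valued random variables with the following properties.

- The pairs $(G_1,\boldsymbol X_1)$ and $(G_2,\boldsymbol X_2)$ are independent given $T$. The variables $G_1,G_2$ lie in a group, which may depend on $n$ and need not be abelian.
- The product $S=G_1G_2$ satisfies $H(S|\boldsymbol Y_3,T)=o(n)$, where $\boldsymbol Y_3$ is the uplink output.
- $\hat{\boldsymbol Y}_3$ is obtained by passing consecutive $k$-blocks of $\boldsymbol Y_3$ through independent test channels. These may depend on the position of the block and on $(S,T)$.
- With $\Omega=(G_1,G_2,T)$,

$$nR_1\le H(G_1|T)+I(\boldsymbol X_1;\hat{\boldsymbol Y}_3|\boldsymbol X_2,\Omega)+o(n),\tag{10}$$

$$nR_1\le n\max_{p(x_3)}I(X_3;Y_2)-I(\boldsymbol Y_3;\hat{\boldsymbol Y}_3|\boldsymbol X_1,\boldsymbol X_2,\Omega)+o(n).\tag{11}$$

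The corresponding bounds must hold for $R_2$, possibly with other test channels. We say *without quantization* if $\hat{\boldsymbol Y}_3$ is constant.

If the users decode from a forwarded $S$, then (10) follows from Fano's inequality. No structure is assumed of the codebooks. The definition thus covers both strategies of [1], and sums or products decoded with the codes of [2]–[6], over super-symbols of any length. Direct products of groups cover CDF, partial decoding, several sums, and time sharing.

The rates in Lemma 1 with $Z=(S,\hat{\boldsymbol Y}_3)$ satisfy (10) and (11). So the case $k=1$ also covers CF, noisy network coding, and their superposition with all of the above.

**Remark 3.** On a noiseless downlink, the case $k=1$ covers hybrid coding [10, Theorem 3] as well. In the notation of that theorem, put $\hat Y_3=(U_3,X_3)$. By the chain rule, its two bounds on $R_1$ become $I(X_1;\hat Y_3|X_2)$ and $H(X_3|X_2)-I(Y_3;\hat Y_3|X_1,X_2)$.

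### B. Channel

Let $q\ge5$ be an odd prime power, and let $0<p_1\le p_2<1$. The *cubic TWRC* is defined as follows.

- The inputs are $X_i=(A_i,B_i)\in\mathcal F^2$, and $V=(V_1,V_2)$ is given by (2).
- A state $E$, independent of the inputs, equals $2$, $1$, or $0$ with probabilities $p_1$, $p_2-p_1$, and $1-p_2$. In these states the relay sees $(V_1,V_2)$, only $V_2$, or nothing. The output $Y_3$ reveals $E$.
- The downlink has $Y_1=Y_2$ and capacity $C=(p_1+p_2)\log q$.

By Theorem 2(a), FDF-P achieves $(C,C)$, and hence the whole capacity region, whenever

$$p_2>3p_1+6\gamma.\tag{12}$$

Both converses below compare two inputs of each user. Put

$$V^{11}=f(X_1,X_2),\quad V^{12}=f(X_1,X_2'),\quad V^{21}=f(X_1',X_2),\quad V^{22}=f(X_1',X_2').$$

Let $\delta_1=A_1-A_1'=V_1^{11}-V_1^{21}$ and $\delta_2=A_2-A_2'=V_1^{11}-V_1^{12}$. Expanding (2) gives

$$V^{11}-V^{12}-V^{21}+V^{22}=\big(0,\ \delta_1\delta_2(2A_1-\delta_1)\big).\tag{13}$$

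Call the inputs *degenerate* if $\delta_1\delta_2=0$. Otherwise, since $q$ is odd, the four values of $V$ determine $A_1$.

We also need a counting bound. Let $L\in\mathcal F^l$ be either $(V^{11},V^{12},V^{21})$, with $l=6$, or $(A_1,A_1',A_2,A_2')$, with $l=4$. At most $2q^{l-1}$ values of $L$ are degenerate. Let $c=q$ on these values and $c=1$ elsewhere. For any distribution of $L$, Jensen's inequality gives

$$H(L)+\Pr\{\text{degenerate}\}\log q=\mathbb E\log\frac{c(L)}{p(L)}\le\log(3q^l).\tag{14}$$

### C. An Upper Bound for the Existing Strategies

Define $\varphi(\rho)=\frac1{2\rho-1}\ln\frac{\rho}{1-\rho}$ for $0<\rho<1$, with $\varphi(1/2)=2$.

**Theorem 3.** *Consider the cubic TWRC, and let $\Lambda=\frac{p_1}5\log\frac q3$.*

*(a) Every pair that is group-achievable without quantization satisfies $R_1+R_2\le2C-2\Lambda$.*

*(b) Every pair that is group-achievable with $k$-letter quantization satisfies, for all $\eta\in(0,1]$,*

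$$R_1+R_2\le2C-2\,\frac{\Lambda-(\eta/k)\log e}{1+\lambda},\qquad\text{where }\ \lambda=\frac{\ln(q^{2k}/\eta)}{\rho^2\varphi(\rho)},\quad\rho=(1-p_2)^k.$$

*In particular, for every fixed $k$, these sum rates are bounded away from $2C$.*

We first bound the information that a quantizer can convey in terms of its cost in (11).

**Lemma 4.** *Let $V-Y-\hat Y$ be a Markov chain on finite alphabets, where the alphabet of $V$ has size $N\ge2$. Suppose that some output $\mathsf e$ has $\Pr\{Y=\mathsf e|V=v\}=\rho\in(0,1)$ for every $v$. Then, for $\eta\in(0,1]$,*

$$I(V;\hat Y)\le\eta\log e+\frac{\ln(N/\eta)}{\rho^2\varphi(\rho)}\,I(Y;\hat Y|V).$$

*Proof.* We work in nats. Let $M_v$ be the law of $\hat Y$ given $V=v$, and $M_{\mathsf e}$ its law given $Y=\mathsf e$. Put $r=M_{\mathsf e}(\hat Y)/M_V(\hat Y)$. Then $\rho r=\Pr\{Y=\mathsf e|V,\hat Y\}$, so $\mathbb Er=1$.

The binary divergence satisfies $d(a\|\rho)\ge\varphi(\rho)(a-\rho)^2$ for all $a\in[0,1]$ [19]. Hence

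$$I(Y;\hat Y|V)\ge\mathbb E\,d(\rho r\|\rho)\ge\rho^2\varphi(\rho)\,\mathbb E(1-r)^2.\tag{15}$$

Let $\epsilon=\eta/N\le1/2$. For all $r\ge0$,

$$-\ln(r+\epsilon)\le(1-r)+(1-r)^2\ln(1/\epsilon).$$

For $r\le1$, this follows from $r+\epsilon\ge1-(1-\epsilon)(1-r)$ and the power series of the logarithm. For $r\ge1$, it follows from $-\ln r\le(1-r)+(1-r)^2/2$.

Using the reference distribution $(M_{\mathsf e}+\epsilon\sum_vM_v)/(1+\eta)$ for $\hat Y$, we obtain

$$I(V;\hat Y)\le\ln(1+\eta)-\mathbb E\ln(r+\epsilon)\le\eta+\ln(N/\eta)\,\mathbb E(1-r)^2.$$

Combining this with (15) proves the lemma. ∎

*Proof of Theorem 3.* Condition on a value of $T$, and write $h_i=H(G_i)$ and $\xi=H(S|\boldsymbol Y_3)$. We will show that

$$h_1+h_2\le2n(C-\Lambda)+\tfrac{16}5\xi.\tag{16}$$

Take two copies of $(G_1,\boldsymbol X_1)$ and three copies of $(G_2,\boldsymbol X_2)$, all independent, and one state sequence $\boldsymbol E$. Let $\boldsymbol Y^{ab}$ and $S^{ab}$ be the output and the product for copy $a$ of user 1 and copy $b$ of user 2. Each such pair has the original distribution, so $H(S^{ab}|\boldsymbol Y^{ab})=\xi$.

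Let $\Gamma=(\boldsymbol Y^{11},\boldsymbol Y^{12},\boldsymbol Y^{21})$, and let $\Xi$ consist of $\boldsymbol E$ and the third copy of $(G_2,\boldsymbol X_2)$. The other four group elements are independent of $\Xi$. They are determined by $\Xi$ and $S^{13},S^{11},S^{12},S^{21}$. Thus

$$2h_1+2h_2\le H(\Gamma|\boldsymbol E)+H(\boldsymbol Y^{22}|\Gamma)+H(\boldsymbol Y^{13}|\Gamma,\boldsymbol Y^{22},\Xi)+4\xi.\tag{17}$$

In any group, $S^{22}=S^{21}(S^{11})^{-1}S^{12}$. Also, $H(S)\ge\max\{h_1,h_2\}$. The second term of (17) therefore satisfies

$$\begin{aligned}
H(\boldsymbol Y^{22}|\Gamma)&\le3\xi+H(\boldsymbol Y_3|S,\boldsymbol E)\\
&=4\xi+H(\boldsymbol Y_3|\boldsymbol E)-H(S)\\
&\le4\xi+nC-\tfrac12(h_1+h_2).
\end{aligned}$$

We bound the first and third terms of (17) together, symbol by symbol. A time with state 0 contributes nothing, and a time with state 1 contributes at most $4\log q$.

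Consider a time with state 2. Unless it is degenerate, (13) determines $A_1$, and hence the first component of $Y^{13}[t]$. Its contribution is thus at most

$$H(\Gamma[t]\mid E[t]=2)+(1+\Pr\{\text{degenerate}\})\log q\le\log(3q^7),$$

by (14). The two terms total at most

$$np_1\log(3q^7)+4n(p_2-p_1)\log q=n(4C-5\Lambda).$$

Substitution in (17) gives $\frac52(h_1+h_2)\le5n(C-\Lambda)+8\xi$, which is (16). Averaging over $T$ yields

$$H(G_1|T)+H(G_2|T)\le2n(C-\Lambda)+o(n).\tag{18}$$

With (10), this proves (a).

For (b), let $V_{(b)},Y_{(b)},\hat Y_{(b)}$ denote the variables in the $b$-th $k$-block. Given $\Omega$ and the inputs, the pairs $(Y_{(b)},\hat Y_{(b)})$ are independent, and each depends on the inputs only through $V_{(b)}$. Hence

$$\begin{aligned}
I(\boldsymbol X_1;\hat{\boldsymbol Y}_3|\boldsymbol X_2,\Omega)&\le\sum_bI(V_{(b)};\hat Y_{(b)}|\Omega),\\
I(\boldsymbol Y_3;\hat{\boldsymbol Y}_3|\boldsymbol X_1,\boldsymbol X_2,\Omega)&=\sum_bI(Y_{(b)};\hat Y_{(b)}|V_{(b)},\Omega).
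\end{aligned}$$

Apply Lemma 4 to each block and each value of $\Omega$, with $N=q^{2k}$ and with $\mathsf e$ the fully erased block. Adding $\lambda$ times (11) to (10) then gives

$$(1+\lambda)nR_1\le H(G_1|T)+\lambda nC+n(\eta/k)\log e+o(n).$$

Add the corresponding inequality for $R_2$ and use (18). The final assertion follows by taking $\eta$ small. ∎

### D. Necessity of the Degree Condition

The next theorem applies to all codes in the model of Section II. Together with (12), it determines whether $(C,C)$ is achievable, except when $3p_1\le p_2\le3p_1+6\gamma$.

**Theorem 4.** *On the cubic TWRC with $p_2<3p_1$, the pair $(C,C)$ is not achievable.*

*Proof.* Suppose that a sequence of codes has rates tending to $(C,C)$ and vanishing error probability.

*Step 1: The relay must be able to recover $\boldsymbol V$.* We have the Markov chain $(W_1,W_2)-\boldsymbol V-\boldsymbol Y_3-\boldsymbol Y_2$. Fano's inequality gives $I(\boldsymbol V;\boldsymbol Y_2)\ge nC-o(n)$. Both $I(\boldsymbol V;\boldsymbol Y_3)$ and $I(\boldsymbol Y_3;\boldsymbol Y_2)$ are at most $nC$. Therefore

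$$I(\boldsymbol V;\boldsymbol Y_3|\boldsymbol Y_2)=o(n),\qquad I(\boldsymbol E;\boldsymbol V,\boldsymbol Y_2)\le I(\boldsymbol Y_3;\boldsymbol Y_2|\boldsymbol V)=o(n).$$

Let $\Pi_t=(\boldsymbol Y_2,Y_3[1],\dots,Y_3[t-1])$. By the chain rule and the independence of the states, these two bounds imply

$$p_1\sum_tH(V[t]\mid\Pi_t,E[t]=2)=o(n),\qquad\sum_tI(E[t];V[t],\Pi_t)=o(n).$$

By the first, conditioned on $E[t]=2$, one can guess $V[t]$ from $\Pi_t$ with error probability $o(1)$ on average over $t$. By the second and Pinsker's inequality, removing this conditioning changes the law of $(V[t],\Pi_t)$ by $o(1)$ in total variation, again on average. Fano's inequality now gives $\sum_tH(V[t]|\Pi_t)=o(n)$. Hence

$$H(\boldsymbol V|\boldsymbol Y_3)=H(\boldsymbol V|\boldsymbol Y_3,\boldsymbol Y_2)=o(n),\qquad H(\boldsymbol V)\le nC+o(n).\tag{19}$$

*Step 2: Small random subsets of $\boldsymbol A_i$ have nearly full entropy.* Call a random set *$\alpha$-random* if it contains each time independently with probability $\alpha$, independently of the inputs. The set $\mathcal E=\{t:E[t]=2\}$ is $p_1$-random. By Fano's inequality,

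$$nC-o(n)\le I(\boldsymbol X_1;\boldsymbol Y_3|\boldsymbol X_2)\le H(\boldsymbol A_1[\mathcal E]\mid\mathcal E)+np_2\log q,$$

and similarly for user 2. In particular, $H(\boldsymbol X_i)\ge nC-o(n)$.

The deficit $|\mathcal S|\log q-H(\boldsymbol A_i[\mathcal S])$ is nonnegative and increases with $\mathcal S$. So every $\alpha$-random set with $\alpha\le p_1$ satisfies

$$H(\boldsymbol A_i[\mathcal S]\mid\mathcal S)=n\alpha\log q-o(n).\tag{20}$$

*Step 3: Copies that agree on random sets.* Put $\alpha=p_2/3<p_1$, and choose $\beta>0$ with $\alpha+\beta\le p_1$ and $3\alpha+\beta\le1$. Assign each time independently to at most one of $\mathcal S_1,\dots,\mathcal S_4$, with probabilities $\alpha,\alpha,\alpha,\beta$. From now on, all entropies are conditioned on these sets and measured in units of $n\log q$. Put $\bar C=p_1+p_2$.

We use conditionally independent copies, as in [17]. For each $i$, draw $\boldsymbol X_i$ from the code, and let $\boldsymbol X_i'$ be a conditionally independent copy given $\boldsymbol A_i[\mathcal S_i]$. Do this independently for the two users. For every value of the sets, each $\boldsymbol V^{ab}$ then has the distribution of $\boldsymbol V$.

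Let $\Gamma=(\boldsymbol V^{11},\boldsymbol V^{12},\boldsymbol V^{21})$. The first component of $\boldsymbol V^{11}$ agrees with that of $\boldsymbol V^{21}$ on $\mathcal S_1$, and with that of $\boldsymbol V^{12}$ on $\mathcal S_2$. Each shared part is a sum of independent vectors, so by (20) it has entropy at least $\alpha-o(1)$. With (19), this gives

$$H(\Gamma)\le3\bar C-2\alpha+o(1).$$

Given $\boldsymbol X_1$, the triple $\Gamma$ determines the other three inputs. Hence

$$H(\Gamma|\boldsymbol X_1)=H(\boldsymbol X_1'|\boldsymbol X_1)+H(\boldsymbol X_2,\boldsymbol X_2')\ge3\bar C-2\alpha-o(1).$$

Thus $I(\boldsymbol X_1;\Gamma)=o(1)$. Applying (20) to $\mathcal S_3\cup\mathcal S_4$, we obtain

$$H(\boldsymbol A_1[\mathcal S_4]\mid\Gamma,\boldsymbol A_1[\mathcal S_3])\ge\beta-o(1).\tag{21}$$

*Step 4: The contradiction.* We have $\delta_1=0$ on $\mathcal S_1$ and $\delta_2=0$ on $\mathcal S_2$. By (13), the pair $(\Gamma,\boldsymbol A_1[\mathcal S_3])$ therefore determines $\boldsymbol V^{22}$ on $\mathcal S_1\cup\mathcal S_2\cup\mathcal S_3$. This union contains each time independently with probability $p_2$, independently of $\boldsymbol V^{22}$. Further erasures turn this observation into an uplink output for $\boldsymbol V^{22}$. By (19),

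$$H(\boldsymbol V^{22}\mid\Gamma,\boldsymbol A_1[\mathcal S_3])=o(1).$$

Let $\nu n$ be the expected number of degenerate times in $\mathcal S_4$. Together, $\Gamma$ and $\boldsymbol V^{22}$ identify these times and determine $A_1[t]$ at all the other times in $\mathcal S_4$. So (21) forces $\nu\ge\beta-o(1)$.

On the other hand, the restrictions of $\boldsymbol A_1,\boldsymbol A_1',\boldsymbol A_2,\boldsymbol A_2'$ to $\mathcal S_4$ are independent given $(\boldsymbol A_1[\mathcal S_1],\boldsymbol A_2[\mathcal S_2])$. Each has conditional entropy at least $\beta-o(1)$, by (20) applied to $\mathcal S_i\cup\mathcal S_4$. Summing (14) with $l=4$ over $\mathcal S_4$ gives

$$4\beta+\nu\le\beta(4+\log_q3)+o(1).$$

Since $q>3$, this contradicts $\nu\ge\beta-o(1)$. ∎

### E. Numerical Calculations

Take $q=3^8$, $p_1=0.1$, and $p_2=0.4$. Then $\gamma=1/80$, so (12) holds. Since $C=\log81$, we may use a noiseless downlink with 81 letters. The sum rates in bits per channel use are as follows.

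| Strategy | $R_1+R_2$ |
|---|---|
| FDF-P (equal to the sum capacity) | $12.6797\ldots$ |
| Any group product combined with single-letter quantization | $\le12.667$ |
| Any group product, including FDF-L and nested linear codes | $\le12.236$ |
| CDF | $\le6.340$ |

The second row is Theorem 3(b) with $\eta=0.007$, and the third is Theorem 3(a). The last follows from $I(X_1,X_2;Y_3)\le C$.

The relative gain need not vanish as the field grows. Let $q\to\infty$ through odd squares, with

$$p_1=q^{-1/2}\ln q,\qquad p_2=3p_1+7\gamma,\qquad\eta=p_1,\qquad k=1.$$

Then $\Lambda/C\to1/20$ and $\lambda\to5$, while FDF-P achieves $2C$. In the limit, group-based strategies lose at least $1/20$ of the sum capacity without quantization, and at least $1/120$ with single-letter quantization.

## VI. Conclusion

We have extended functional-decode-forward from sums to layered polynomial functions. The resulting region applies to every discrete memoryless TWRC in the model of [1], and it is the capacity region for the uplinks in Theorem 2.

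On the cubic TWRC satisfying (12), the relay attains capacity by decoding a non-associative function. Forwarding a group product does not suffice there, whatever the group and the codebooks, and adding quantization on blocks of fixed length does not close the gap. The factor 3 in (12) cannot be reduced.

The construction has two limitations. A term of degree $D$ requires $2D\gamma<1$, so the field must be large, and we do not claim a gain for binary inputs. Also, the layers that enter the polynomials must be uniformly distributed. It remains open whether these restrictions can be removed.
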